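# Life span of neural network projected schemes for one dimensional diffusion: neurons die when modes merge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the neural projected Wasserstein gradient flow of a two-layer ReLU network becomes singular. We treat the heat and porous medium equations on the line, with a uniform reference density and with both weights and biases trained. For every width and every regular initialization, the neural mapping metric stays invertible for all time if and only if the initial density is unimodal. At a singular time, all the weights on a monotone flank of the density vanish together, the number of modes drops, and the surviving neurons stay apart. The flow can therefore be continued by pruning. For the heat equation, the positive limits of the singular times of wide networks are exactly the times at which the true solution loses a mode.

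## 1. Introduction

Diffusion equations are gradient flows of free energies in Wasserstein space [13]. In Lagrangian coordinates the unknown is a mapping function, which a neural network can represent. Zuo, Zhao, Liu, Osher and Li [20] study this approach in one dimension with two-layer ReLU networks. The parameters follow a gradient flow preconditioned by a Gram matrix $G_{\mathrm W}$, the neural mapping metric.

That paper assumes that $G_{\mathrm W}$ is positive definite, and reports that it is badly conditioned in practice. For the heat flow with frozen, equal weights, it argues that neighboring biases repel, so that the solution is global [20, Section 4.2.2]. Its experiments, however, also train the weights. This raises two questions: *When weights and biases both move, how long does the metric stay invertible? Is its degeneration an artifact that disappears with more neurons, or does it record an event in the underlying equation?*

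We answer these questions for the uniform reference density, for which the network is the quantile function of the numerical solution. Theorem 3.4 shows that a singularity can only be caused by vanishing weights, and that the other neurons never collide. Theorem 3.5 shows that every singularity destroys a mode of the density. Theorem 3.6 concludes that the flow is global exactly for unimodal data, and otherwise bounds its life span independently of the width. These results hold for the heat equation and all porous medium exponents, with no condition on the mesh.

For the heat equation, Theorem 4.3 identifies the limits of the singular times. They correspond to Silverman's critical bandwidths [15]. For example, for an equal mixture of unit Gaussians centered at $\pm d$, with $d>1$, the life span tends to $(d^2-1)/2$. A positive fraction of all neurons die at the end of it.

The scheme is a Lagrangian instance of the moving finite element method [12]. The cellwise structure of that method and its two kinds of degeneracy, equal slopes and colliding nodes, are classical [3, 16]. They are usually handled by penalization or excluded by hypothesis; see [5, 17]. The same difficulty for neural networks is called tangent space collapse [19], and it has been treated by regularization [6] and inertia [14]. Nonsingularity is known for meshes driven by a separate coercive functional [10]. The crystalline algorithm [7] is a related scheme in which the slopes are frozen.

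In contrast to these works, we follow the unregularized equations up to their singular time. We know of no earlier necessary and sufficient condition for global existence of this scheme, and of no identification of its singular times.

Section 2 recalls the scheme and writes it in closed form. Section 3 analyzes its life span at fixed width, and Section 4 treats wide networks. Section 5 gives examples.

## 2. Review of neural projected gradient flows

### 2.1. Neural mapping model

Fix $m\ge1$. The equation $\partial_tq=\partial_{xx}q^m$ on $\mathbb R$ is the Wasserstein gradient flow of $\int q\log q$ if $m=1$, and of $\frac1{m-1}\int q^m$ if $m>1$. We push the uniform density on $(0,1)$ forward by

$$f(\theta,z)=c_0+s_0z+\sum_{i=1}^Na_i\,\sigma(z-b_i),\qquad \sigma(z)=\max\{z,0\}.$$

This is the network of [20, Section 4] with an added affine part, which prevents an atom. All $2N+2$ parameters are trained.

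**Definition 2.1 (Regular networks).** Let $\Theta_N$ be the set of parameters such that

$$0=b_0<b_1<\dots<b_N<b_{N+1}=1,\qquad a_i\ne0,\qquad s_i:=s_0+a_1+\dots+a_i>0.$$

For $0\le i\le N$, the *cell* $I_i=(b_i,b_{i+1})$ has length $h_i$. On it, $f$ equals an affine function $\ell_i$ of slope $s_i$. The density $p$ of the network has *height* $p_i=1/s_i$ on $f(I_i)$. We set $p_{-1}=p_{N+1}=0$.

The energy of the network is $F(\theta)=\sum_ih_i\Phi(s_i)$, where $\Phi(s)=-\log s$ for $m=1$ and $\Phi(s)=s^{1-m}/(m-1)$ for $m>1$. The projected flow is

$$\dot\theta=-G_{\mathrm W}(\theta)^{-1}\nabla F(\theta),\qquad G_{\mathrm W}(\theta)=\int_0^1\nabla_\theta f\,\nabla_\theta f^{\mathsf T}\,dz. \tag{1}$$

The components of $\nabla_\theta f$ are $1$, $z$, $\sigma(z-b_i)$ and $-a_i\mathbf 1_{z>b_i}$. So, up to relabeling, $\Theta_N$ is exactly the set of strictly increasing networks with invertible $G_{\mathrm W}$. On $\Theta_N$ these components span all functions that are affine on each cell, continuous or not. The *life span* $T\in(0,\infty]$ is the maximal existence time of (1) in $\Theta_N$.

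**Definition 2.2 (Modes and flanks).** Put $\varepsilon_i=\operatorname{sign}a_i$ for $1\le i\le N$, and put $\varepsilon_0=-1$, $\varepsilon_{N+1}=+1$. The cell $I_i$ is a *peak* if $(\varepsilon_i,\varepsilon_{i+1})=(-,+)$ and a *valley* if $(\varepsilon_i,\varepsilon_{i+1})=(+,-)$. The number of peaks is the *number of modes* $M$. A *flank* is a maximal run of consecutive indices with the same sign.

The density steps up at $f(b_i)$ exactly when $\varepsilon_i=-1$, so these words have their usual meaning. The sequence $(\varepsilon_i)$ has $2M-1$ sign changes, and it does not change on $[0,T)$.

### 2.2. Closed form of the dynamics

Define

$$g(x)=\int_0^1(1-\tau+\tau e^{-x})^{-m}\,d\tau .$$

Then $g'>0$, $g(-\infty)=0$, $g(0)=1$ and $g(\infty)=\infty$. For $0\le i\le N$ set

$$A_i=p_i^m\Big[g\Big(\log\frac{p_{i-1}}{p_i}\Big)-1\Big],\qquad B_i=p_i^m\Big[1-g\Big(\log\frac{p_{i+1}}{p_i}\Big)\Big].$$

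Thus $A_i$ has the sign $\varepsilon_i$, and $B_i$ has the sign $\varepsilon_{i+1}$. With $y=(z-b_i)/h_i$, define the *discrete pressure* on $I_i$ by

$$\Pi=p_i^m+A_i(1-y)(1-3y)+B_i\,y(2-3y). \tag{2}$$

The next proposition is the cellwise form of the moving finite element equations [16, 17] for our energy.

**Proposition 2.3 (Cellwise dynamics).** *The function $\Pi$ is continuous, vanishes at $0$ and $1$, and has mean $p_i^m$ on $I_i$. Equation (1) reads $\partial_tf=-\partial_z\Pi$. In particular,*

$$\partial_t\ell_i=v_i:=\frac{A_i(4-6y)+B_i(6y-2)}{h_i},\qquad \dot p_i=\frac{6p_i^2(A_i-B_i)}{h_i^2},\qquad a_i\dot b_i=v_{i-1}(b_i)-v_i(b_i). \tag{3}$$

*Proof.* The mean and the boundary values follow from (2). Since $\Phi'(s)=-s^{-m}$, both one-sided values of $\Pi$ at an interior point $b_i$ equal $(\Phi(s_{i-1})-\Phi(s_i))/a_i$.

Consider a variation of $\theta$, and let $\phi$ be the corresponding variation of $f$. The variation of $s_i$ is the slope $\phi_i'$ of $\phi$ on $I_i$. The variation of $b_i$ is $-[\phi]_i/a_i$, where $[\phi]_i=\phi(b_i+)-\phi(b_i-)$. Hence

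$$dF(\phi)=-\sum_{i=0}^Nh_ip_i^m\phi_i'-\sum_{i=1}^N\Pi(b_i)[\phi]_i=\int_0^1\partial_z\Pi\;\phi\,dz,$$

by integration by parts on each cell. As $\partial_z\Pi$ is affine on each cell, it is the gradient of $F$ for the metric $G_{\mathrm W}$. The last formula in (3) comes from differentiating $\ell_{i-1}(b_i)=\ell_i(b_i)$. ∎

By (3), the height of a peak decreases and the height of a valley increases. In either case $v_i$ vanishes somewhere in $I_i$, because it equals $2A_i/h_i$ at $y=1/3$ and $2B_i/h_i$ at $y=2/3$. Proposition 2.3 also gives

$$\frac{dF}{dt}=-\int_0^1(\partial_z\Pi)^2dz,\qquad \frac d{dt}\int_0^1f\,dz=0,\qquad \frac d{dt}\operatorname{Var}(p)=2\sum_ih_ip_i^{m-1}. \tag{4}$$

## 3. Life span analysis of the neural projected dynamics

The coefficients $h_i^{-2}$ in (3) are not known to be bounded, and a neuron of small weight can move arbitrarily fast. We therefore first control the heights by arguments that ignore the mesh. We then control the neurons that keep their weight, and finally those that lose it. The symbol $\asymp$ means that a ratio lies between two positive constants.

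### 3.1. A maximum principle for the density jumps

Put $\gamma=(2m-1)/3$ and $\omega=g^{-1}(2)$. We construct a measure of the size of a jump that is the same at both ends of a cell exactly when $\dot p_i=0$. It is an exact counterpart of the formal equidistribution laws for moving finite elements [18]. The construction follows that of the Fatou coordinate at a parabolic fixed point.

**Lemma 3.1 (Invariant jump size).** *There is an antisymmetric function $\Xi$ on $[0,\infty)^2\setminus\{(0,0)\}$ with the following properties.*

1. *$|\Xi(p,p')|\asymp|p^\gamma-p'^\gamma|$, with constants depending only on $m$.*
2. *$\Xi$ is continuous. For $p\neq p'$ in a compact subset of $(0,\infty)$, it is $C^1$ with $-\partial_1\Xi\asymp1$ and $\partial_2\Xi\asymp1$. Also, $\Xi(0,p)$ is a positive multiple of $p^\gamma$.*
3. *For $p>0$ and $p_\pm\ge0$, the two numbers*
$$\Xi(p,p_+)-\Xi(p_-,p)\qquad\text{and}\qquad g\Big(\log\frac{p_-}p\Big)+g\Big(\log\frac{p_+}p\Big)-2$$
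*have the same sign.*

*Proof.* Write $\operatorname{sh}(u)=\sinh(u)/u$. Direct integration gives

$$g(x)=e^{mx/2}\,\frac{\operatorname{sh}((m-1)x/2)}{\operatorname{sh}(x/2)}=1+\frac m2x+\frac{m(2m-1)}{12}x^2+O(x^3).$$

For $x\ne0$ we have $\cosh(mx/2)>\operatorname{sh}(x/2)$, and so $g(x)+g(-x)>2$. Define $R$ on $[0,\infty]$ by $g(R(x))+g(-x)=2$. Then $R$ is smooth on $[0,\infty)$, and

$$R'>0,\qquad 0<R(x)<x\ \ (x>0),\qquad R(\infty)=\omega,\qquad R(x)=x-\gamma x^2+O(x^3).$$

Fix $X<\infty$. For $x\in(0,X]$ let $x_k=R^{k}(x)$ be the iterates, and let $x_k'=dx_k/dx$. Since $1/R(x)-1/x\asymp1$, we have $x_k\asymp x/(1+kx)$. In particular $\sum_kx_k^2$ is bounded. Since $R'(x)=(R(x)/x)^2e^{O(x^2)}$, it follows that

$$x_k'=\prod_{j<k}R'(x_j)\asymp(1+kx)^{-2}.$$

The function $\vartheta(x)=\log(R(x)/x)+\gamma R(x)$ is smooth on $[0,X]$ and is $O(x^2)$. Therefore the limit

$$\chi(x)=\lim_{k\to\infty}x_k\exp\Big(\gamma\sum_{j=1}^kx_j\Big)=x\exp\sum_{j\ge0}\vartheta(x_j)$$

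exists in $C^1_{\rm loc}(0,\infty)$. On $(0,X]$ it satisfies

$$\chi\asymp x,\qquad \frac{\chi'}{\chi}=\lim_{k\to\infty}\Big(\frac{x_k'}{x_k}+\gamma\sum_{j=1}^kx_j'\Big)=\gamma\sum_{j\ge1}x_j'\asymp\frac1x .$$

So $\chi'\asymp1$ there. By construction,

$$\chi(x)=e^{\gamma R(x)}\chi(R(x)). \tag{5}$$

Hence $\chi$ extends to a continuous, strictly increasing function on $[0,\infty]$, with $\chi(0)=0$ and $\chi(\infty)=e^{\gamma\omega}\chi(\omega)$. Thus $\chi(x)\asymp1-e^{-\gamma x}$ on $(0,\infty]$.

For $p\le p'$ set $\Xi(p,p')=p'^\gamma\chi(\log(p'/p))$, and extend by antisymmetry. Properties 1 and 2 follow from the estimates on $\chi$.

Both numbers in property 3 are symmetric in $p_-$ and $p_+$, and both are positive if $p_\pm>p$. So assume $p_-\le p$, and put $x=\log(p/p_-)$. Both numbers increase strictly with $p_+$. Both vanish at $p_+=pe^{R(x)}$, by (5) and the definition of $R$. ∎

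For $0\le i\le N+1$ put $\xi_i=\Xi(p_{i-1},p_i)$. By (3) and Lemma 3.1,

$$\operatorname{sign}\dot p_i=\operatorname{sign}(\xi_{i+1}-\xi_i)\quad(0\le i\le N),\qquad \dot\xi_i=\beta_i\dot p_i-\alpha_i\dot p_{i-1}, \tag{6}$$

with $\alpha_i,\beta_i>0$ and $\dot p_{-1}=\dot p_{N+1}=0$. So each cell moves the jumps at its two ends toward each other.

**Proposition 3.2 (Maximum principle).** *The quantity $\max_i|\xi_i|$ is nonincreasing. Hence*

$$\delta(t):=\max_{0\le i\le N+1}|p_i^\gamma-p_{i-1}^\gamma|\le C_m\,\delta(0).$$

*Proof.* If $\xi_i$ is maximal, then (6) gives $\dot p_i\le0\le\dot p_{i-1}$, so $\dot\xi_i\le0$. Likewise $\dot\xi_i\ge0$ if $\xi_i$ is minimal. The bound on $\delta$ follows from property 1. ∎

**Proposition 3.3 (Convergence of the heights).** *If $T<\infty$, then every $p_i$ has a limit in $(0,\infty)$ as $t\uparrow T$, and*

$$\int_0^T\frac{|A_i-B_i|}{h_i^2}\,dt<\infty. \tag{7}$$

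*Proof.* The largest height belongs to a peak, so it decreases. By (4), the variance is then bounded on $[0,T)$. Since $\operatorname{Var}(p)\ge(\min_is_i)^2/12$, the largest height is bounded away from zero. Peak heights are monotone, so one fixed peak has height bounded away from zero.

If a neighbor of $I_i$ has height at least $\eta$, then (3) gives $\dot p_i>0$ whenever $p_i<e^{-\omega}\eta$. So the lower bound passes from cell to cell. All heights therefore stay in a compact subset of $(0,\infty)$, and $c\le\alpha_i,\beta_i\le C$ in (6).

We now use a rank-weighted sum, as in the consensus theory of Hendrickx and Tsitsiklis [9]. Put $\kappa=c/(2C)$ and

$$S(t)=\max_r\sum_{i=0}^{N+1}\kappa^{r(i)}\xi_i(t),$$

where $r$ ranges over the permutations of $\{0,\dots,N+1\}$. The function $S$ is bounded and locally Lipschitz. For almost every $t$ we have $\dot S=\sum_i\kappa^{r(i)}\dot\xi_i$ with $r$ a maximizer. A maximizer gives larger values smaller ranks.

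By (6), a cell with $\dot p_i\neq0$ lowers the larger of $\xi_i,\xi_{i+1}$ at rate at least $c|\dot p_i|$. It raises the smaller at rate at most $C|\dot p_i|$. If the larger has rank $k$, the contribution of the cell to $\dot S$ is at most $\kappa^k(-c+C\kappa)|\dot p_i|$. Thus

$$\dot S\le-\tfrac c2\,\kappa^{N+1}\sum_i|\dot p_i|.$$

So each $\dot p_i$ is integrable, which gives both claims. ∎

### 3.2. Non-collision of the surviving neurons

Let $T<\infty$, and denote limits as $t\uparrow T$ by a star. The limits $a_i^*,A_i^*,B_i^*$ exist by Proposition 3.3. An index $i\in\{1,\dots,N\}$ *dies* if $a_i^*=0$ and *survives* otherwise. The indices $0$ and $N+1$ survive by convention. Thus $A_i^*\neq0$ exactly when $i$ survives, and $B_i^*\ne0$ exactly when $i+1$ survives.

**Theorem 3.4 (Structure of a singularity).** *Let $T<\infty$.*

1. *If $I_i$ has a surviving endpoint, then $1/h_i\in L^2(0,T)$. If $l$ survives, then $\dot b_l\in L^2(0,T)$.*
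2. *The surviving biases, including $b_0$ and $b_{N+1}$, have pairwise distinct limits.*
3. *At least one neuron dies. The map $f$ converges uniformly to the regular network $f^*$ formed by the survivors.*

*Proof.* Call $I_i$ *balanced* if $A_i^*=B_i^*\ne0$. Both endpoints of a balanced cell survive, and they have the same sign. Let $U$ be the sum of $1/h_i$ over the unbalanced cells that have a surviving endpoint. These cells have $A_i^*\neq B_i^*$, so $U\in L^2(0,T)$ by (7).

For the balanced cells we use an analogue of the entropy of crystalline curvature flow (see [1]):

$$\Psi=\sum_{I_i\ \text{balanced}}|A_i^*|\log h_i\le0 .$$

Put $w_i=|A_i^*|/h_i$ if $I_i$ is balanced, and $w_i=0$ otherwise. Summation by parts gives

$$\dot\Psi=\sum_{l=1}^N(w_{l-1}-w_l)\,\dot b_l .$$

Only surviving indices $l$ contribute. For these, (3) gives

$$\dot b_l=\frac{2}{|a_l^*|}(w_{l-1}-w_l)+o(|w|)+O(U)\qquad\text{as }t\uparrow T. \tag{8}$$

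Since $\varepsilon_0\ne\varepsilon_{N+1}$, some cell is unbalanced. So some $w_i$ vanishes, and $|w|^2\le C\sum_l(w_{l-1}-w_l)^2$. For $t$ near $T$, Young's inequality now yields

$$\dot\Psi\ge c|w|^2-CU^2 .$$

As $\Psi\le0$, we obtain $w\in L^2(0,T)$. Together with (8), this proves part 1.

Let $j<k$ be consecutive survivors. Then $b_k-b_j\ge h_j$, so

$$\Big|\frac d{dt}\log(b_k-b_j)\Big|\le\frac{|\dot b_j|+|\dot b_k|}{h_j}\in L^1(0,T).$$

This proves part 2.

The dying terms of $f$ tend to zero uniformly, and $c_0$ converges because $\int f$ is constant. So $f\to f^*$. If no neuron died, then $\theta(t)$ would converge in $\Theta_N$, contradicting the maximality of $T$. ∎

The theorem makes no claim about the biases of dying neurons. Still, every line $\ell_i$ converges, because those biases enter it only through the products $a_lb_l$. Each dying neuron makes one row of $G_{\mathrm W}$ tend to zero.

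### 3.3. Loss of modes and long-time existence

**Theorem 3.5 (Every singularity destroys a mode).** *Let $T<\infty$, and let $j<k$ be consecutive survivors with $k\ge j+2$. Then $\varepsilon_j,\dots,\varepsilon_k$ has at least two sign changes. So the dying block $\{j+1,\dots,k-1\}$ contains an entire flank, and $f^*$ has fewer modes than $f$.*

*Proof.* Throughout, $t$ is close to $T$. We have $A_j^*\neq0=B_j^*$ and $A_{k-1}^*=0\ne B_{k-1}^*$. By (3),

$$v_j(z)=-\varepsilon_j\,\mu\,(z-\zeta),\qquad v_{k-1}(z)=\varepsilon_k\,\nu\,(z-\zeta'),$$

where, for some constants $\mu_0,\nu_0>0$,

$$\mu=\frac{\mu_0+o(1)}{h_j^2},\quad \zeta=b_j+\big(\tfrac23+o(1)\big)h_j,\qquad \nu=\frac{\nu_0+o(1)}{h_{k-1}^2},\quad \zeta'=b_k-\big(\tfrac23+o(1)\big)h_{k-1}. \tag{9}$$

In particular, $\zeta<b_{j+1}\le b_{k-1}<\zeta'$.

*No sign change.* In this case $\varepsilon_k(s_{k-1}-s_j)=\sum_{j<i<k}|a_i|$. This quantity is positive and has derivative $\mu+\nu>0$. So it cannot tend to zero, a contradiction.

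*One sign change.* Now $\varepsilon_j=-\varepsilon_k$. Consider the affine function

$$D(t,z)=\varepsilon_k(\ell_j-\ell_{k-1})(z)=\sum_{j<i<k}\varepsilon_ka_i\,(b_i-z).$$

It tends to zero as $t\uparrow T$, and

$$\partial_tD=\mu(z-\zeta)+\nu(\zeta'-z). \tag{10}$$

Among the coefficients $\varepsilon_ka_i$, the negative ones precede the positive ones. Choose $z_0(t)\in[b_{j+1},b_{k-1}]$ separating the two groups, one of which may be empty. Then $D(t,z_0(t))\ge0$.

By Theorem 3.4, an affine change of the variable $z$ makes $b_j^*=0$ and $b_k^*=1$. It preserves the form of (9) and (10). The properties of $D$ listed above, and the $L^2$ bounds of Theorem 3.4, are also preserved by the reflection $z\mapsto1-z$, which exchanges the two ends.

*Step 1: there is a fixed $z_1$ with $\partial_tD(t,z_1)>0$.* By reflection assume $\mu_0\ge\nu_0$, and take $z_1=3/4$. Since $\zeta\le2/3+o(1)$, the claim is clear at times when $\zeta'\ge z_1$.

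At the other times, (9) gives $h_{k-1}\ge3/8-o(1)$. Hence $h_j\le5/8+o(1)$ and $z_1-\zeta\ge1/3-o(1)$. Therefore

$$\mu(z_1-\zeta)\ge\tfrac{64}{75}\mu_0-o(1),\qquad \nu(\zeta'-z_1)=\nu_0\Big(\frac1{4h_{k-1}^2}-\frac2{3h_{k-1}}\Big)+o(1)\ge-\tfrac49\nu_0-o(1).$$

The sum is positive, as claimed.

*Step 2: the zero of $D$ moves monotonically.* As $D(t,z_1)$ increases strictly to zero, it is negative. Since $D(t,z_0)\ge0$, the function $D(t,\cdot)$ has a unique zero $\hat z(t)\neq z_1$, lying between $z_0$ and $z_1$. This zero is a $C^1$ function of $t$, so it stays on one side of $z_1$.

We no longer need the value of $z_1$ or the inequality $\mu_0\geq\nu_0$. So we may reflect again and assume $\hat z<z_1$. Then

$$\partial_zD<0,\qquad \zeta<b_{j+1}\le\hat z<z_1 .$$

The affine function $\partial_tD$ is positive at $\zeta$, by (10), and at $z_1$. So it is positive on $[\zeta,z_1]$, and $\hat z$ increases to a limit $\bar z$.

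*Step 3: contradiction.* Since $\hat z-b_j\ge h_j$, we have

$$\frac d{dt}\log(\hat z-b_j)\ge-\frac{|\dot b_j|}{h_j}.$$

The right side is integrable by Theorem 3.4, so $\bar z>b_j^*=0$. From $b_{j+1}\le\bar z$ and (9) we get $\zeta\le\frac23\bar z+o(1)$. Thus the fixed point $\frac56\bar z$ eventually lies in $(\zeta,\hat z)$. At that point $D$ is positive and increasing, which contradicts $D\to0$.

So there are at least two sign changes, and a whole flank lies strictly between $j$ and $k$. Deleting the block leaves at most one sign change there. Hence the number of modes drops. ∎

**Theorem 3.6 (Long-time existence).** *Let $m\ge1$, $N\ge0$ and $\theta(0)\in\Theta_N$. Then $T=\infty$ if and only if the initial density is unimodal. If it has a valley of height $\lambda$, then $T$ is finite and*

$$4\lambda^{2m}\,T\le\begin{cases}F(\theta(0))+\frac12\log\big(2\pi e\,[\operatorname{Var}(p(0))+2T]\big),&m=1,\\[2pt] F(\theta(0)),&m>1.\end{cases} \tag{11}$$

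*Proof.* Every regular network has at least one mode. So if $M=1$, Theorems 3.4 and 3.5 exclude a finite $T$.

Suppose there is a valley of initial height $\lambda$. Its height increases, so $\max\Pi\ge\lambda^m$ on $[0,T)$. Since $\Pi(0)=\Pi(1)=0$, (4) gives

$$-\frac{dF}{dt}\ge\Big(\int_0^1|\partial_z\Pi|\,dz\Big)^2\ge4\lambda^{2m}.$$

For $m>1$ we have $F\ge0$. For $m=1$ the variance equals $\operatorname{Var}(p(0))+2t$ by (4). Gaussians minimize $\int p\log p$ at fixed variance, so

$$F(\theta(t))\ge-\tfrac12\log\big(2\pi e\,[\operatorname{Var}(p(0))+2t]\big). \tag{12}$$

Thus (11) holds with every $t<T$ in place of $T$. This forces $T<\infty$ and gives (11). ∎

## 4. Singular times of wide networks

### 4.1. The pruned flow and its error

At a finite time $T$, delete the dead neurons and restart (1) from $f^*$. Repeating this defines the *pruned flow*. Its *singular times* are the times of restart. By Theorem 3.5 they are exactly the times at which the number of modes drops. So there are at most $M-1$ of them, and the pruned flow exists for all $t\ge0$.

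The energy and the variance are continuous at singular times, and the jumps of $f^*$ are limits of earlier jumps. So (4) and Proposition 3.2 persist, and so does (12) for $m=1$.

**Lemma 4.1 (Tracing extrema backward).** *Each peak or valley of the pruned flow at time $t$ can be followed back to time $0$ through cells of the same type. The order of these cells is preserved, and their lines depend continuously on time.*

*Proof.* Between singular times, keep the index. At a singular time, a peak or valley of $f^*$ lies between consecutive survivors $j<k$ of opposite signs. The first sign change in $\varepsilon_j,\dots,\varepsilon_k$ marks an earlier cell of the same type. Its line converges to the line of the given cell, because the weights between $j$ and $k$ tend to zero. ∎

Along these paths, peak heights decrease and valley heights increase as time runs forward. So the proof of Theorem 3.6 shows that every singular time satisfies (11), with $\lambda$ the lowest initial valley height.

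For the rest of this section let $m=1$, so that $\gamma=1/3$. Let $q$ solve the heat equation, starting from a bounded probability density $q_0$ of finite variance. Let $P$ and $Q$ be the distribution functions of $p$ and $q$.

**Proposition 4.2 (Error across singular times).** *Suppose $p(0)\le K$. There is an absolute constant $C$ such that, for all $t\ge0$,*

$$\|P(t)-Q(t)\|_2^2+\int_0^t\|p-q\|_2^2\,d\tau\le\|P(0)-Q(0)\|_2^2+CK^{1/3}\delta(0)^2\,t. \tag{13}$$

*Moreover, consider a sequence of networks with a common $K$ and bounded initial variances, for which $\delta(0)\to0$ and $\|P(0)-Q(0)\|_2\to0$. Then $\int_0^t\|p-q\|_\infty^2\,d\tau\to0$ for every $t$.*

*Proof.* Put $\rho(t,x)=\Pi(t,P(t,x))$. This function is Lipschitz and compactly supported in $x$. Differentiating $P(t,f(t,z))=z$ gives $\partial_tP=\partial_x\rho$.

Here $g(x)=x/(1-e^{-x})$, so $|g(x)-1|\le C|e^{x/3}-1|$ on $[-\infty,\infty)$. By (2) and Proposition 3.2,

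$$|\rho-p|\le|A_i|+|B_i|\le C\delta(0)\,p^{2/3}\quad\text{on }f(I_i). \tag{14}$$

Outside the support of $p$, both $\rho$ and $p$ vanish. Between singular times,

$$\frac d{dt}\|P-Q\|_2^2=-2\int(p-q)(\rho-q)\,dx\le-\|p-q\|_2^2+\|\rho-p\|_2^2 .$$

We have $\int p^{4/3}\le K^{1/3}$, and $P-Q$ is continuous in time with values in $L^2$. This gives (13).

For the second claim, (4) gives

$$\int_0^t\|\partial_x\rho\|_2^2\,d\tau\le K\big(F(\theta(0))-F(\theta(t))\big).$$

The right side is bounded along the sequence, by (12) and $F(\theta(0))\le\log K$. Also $\int_0^t\|\partial_xq\|_2^2\le\frac12\|q_0\|_2^2$. Apply $\|u\|_\infty^2\le\|u\|_2\|u'\|_2$ to $u=\rho-q$, integrate in time, and use (13) and (14). ∎

### 4.2. Convergence of the singular times

The number of modes of a continuous density $u$ is the largest $k$ for which there are points

$$x_1<y_1<x_2<\dots<y_{k-1}<x_k\qquad\text{with}\qquad u(y_i)<\min\{u(x_i),u(x_{i+1})\}.$$

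This number is lower semicontinuous under pointwise convergence. We use two classical facts.

* **Variation diminishing** [11, 15]. Convolution with a Gaussian does not increase the number of modes.
* **Sturm's theorem** [2]. Let $u$ solve the heat equation on $[t',t]\times[-X,X]$ and never vanish at $x=\pm X$. For $\tau>t'$, the number of zeros of $u(\tau,\cdot)$ is finite and nonincreasing. It drops strictly across every time at which there is a multiple zero.

Let $q_0$ be continuous with finitely many modes, and let $M(t)$ be the number of modes of $q(t)$. Then $M$ is nonincreasing and right-continuous. Denote its jump times by $t_1<\dots<t_J$. The numbers $\sqrt{2t_j}$ are the critical bandwidths of $q_0$ in the sense of [15].

Convergence of the densities does not by itself exclude tiny spurious modes, each of which would cause a singularity. The main point of the next proof is that such modes cannot persist.

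**Theorem 4.3 (Singular times are mode-merging times).** *Let $p_0^n$ be densities of regular networks that converge uniformly to $q_0$. Assume that their second moments are bounded, and that all their valleys have height at least some fixed $\lambda>0$. Let $M_n(t)$ be the number of modes of the pruned heat flow started from $p_0^n$. Then*

$$M(t)\le\liminf_{n\to\infty}M_n(t)\le\limsup_{n\to\infty}M_n(t)\le M(t-)\qquad\text{for all }t>0. \tag{15}$$

*Consequently, for every $\epsilon>0$ and all large $n$:*

1. *every singular time lies within $\epsilon$ of $\{0,t_1,\dots,t_J\}$;*
2. *every $t_j$ lies within $\epsilon$ of a singular time.*

*If in addition $M_n(0)=M(0)\ge2$, then the life spans converge to $t_1$.*

*Proof.* The $p_0^n$ have a common bound $K$. Since $q_0$ is continuous, their jumps tend to zero uniformly, so $\delta(0)\to0$. Scheffé's lemma, Chebyshev's inequality and dominated convergence give $\|P^n(0)-Q(0)\|_2\to0$. So Proposition 4.2 applies.

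It suffices to prove (15) along a further subsequence of any given subsequence. We may therefore assume that

$$\eta_n(\tau):=\|p^n(\tau)-q(\tau)\|_\infty\to0$$

for almost every $\tau$. Call such times *good*. At a good time, $P^n(\tau)\to Q(\tau)$ uniformly, again by Scheffé's lemma.

*Lower bound.* For a good $t'>t$ and large $n$, we have $M_n(t)\ge M_n(t')\ge M(t')$. Let $t'\downarrow t$.

*Upper bound.* Fix a good $t'\in(0,t)$ and put $k=M(t')$. Suppose that $M_n(t)>k$ along a subsequence. Choose $k+1$ consecutive peaks at time $t$, together with the $k$ valleys between them. Trace them back by Lemma 4.1.

At time $t'$, some traced peak exceeds a neighboring traced valley by at most $2\eta_n(t')$. Otherwise $q(t')$ would have at least $k+1$ modes. On $[t',t]$ this peak falls and this valley rises, and at time $t$ the peak is still the higher of the two. So the height of the valley changes by at most $2\eta_n(t')$ on $[t',t]$.

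Let $\ell^n(\tau)$ be the line of this valley. Its slope is monotone, lies in $[1/K,1/\lambda]$, and changes by at most $2\eta_n(t')/\lambda^2$. Its velocity is affine and vanishes at a point of $[0,1]$, as noted after Proposition 2.3. On $[0,1]$ the speed of the line is therefore at most the speed of its slope. Hence

$$\sup_{\tau\in[t',t]}\ \sup_{z\in[0,1]}|\ell^n(\tau,z)-\ell^n(t',z)|\le\frac{2\eta_n(t')}{\lambda^2}\to0. \tag{16}$$

For a good $\tau\in[t',t]$, choose $z_n$ in the valley and put $x_n=\ell^n(\tau,z_n)$. Then

$$P^n(\tau,x_n)=z_n,\qquad p^n(\tau,x_n)=1/\partial_z\ell^n(\tau)\ge\lambda. \tag{17}$$

Since $q(\tau)$ vanishes at infinity, the $x_n$ are bounded. Taking $\tau=t'$ shows that the lines $\ell^n(t')$ are bounded. Along a subsequence they converge to a line $\ell$ of positive slope. By (16), $\ell^n(\tau)$ converges to the same line for every $\tau\in[t',t]$.

Let $L=\ell^{-1}$. Passing to a limit point in (17), we find for each good $\tau$ a point $x$ with

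$$Q(\tau,x)=L(x),\qquad \partial_xQ(\tau,x)=L'(x).$$

The function $Q-L$ solves the heat equation. It has no zeros for large $|x|$, because $0\le Q\le1$. Yet it has a multiple zero at almost every time in $[t',t]$. This contradicts Sturm's theorem. So $\limsup M_n(t)\le M(t')$, and letting $t'\uparrow t$ proves (15).

*Consequences.* By (11), all singular times lie in a fixed bounded interval. By (15), at each positive continuity point of $M$ we have $M_n=M$ for large $n$. Both functions are monotone, and $M_n$ drops exactly at singular times. Comparing them at the finitely many points $\epsilon$ and $t_j\pm\epsilon$, with $\epsilon$ small, and at one large time gives statements 1 and 2.

Finally, let $M_n(0)=M(0)\geq 2$. For each $t$ before the first jump of $M$, we have $M_n(t)=M_n(0)$ for large $n$, so the life span exceeds $t$. The life spans are bounded, so $J\ge1$. Statement 2 now shows that they converge to $t_1$. ∎

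## 5. Examples

### 5.1. A mixture of two Gaussians

Let $q_0=\frac12\mathcal N(-d,1)+\frac12\mathcal N(d,1)$ with $d>1$. The exact heat flow is the same mixture with variance $1+2t$. It is bimodal exactly when $1+2t<d^2$.

Initialize with the step density proportional to $\lfloor n\,q_0^{1/3}\rfloor^3$, which uses $O(n)$ neurons. For large $n$ it has two modes and satisfies the hypotheses of Theorem 4.3. Hence its life span satisfies

$$T_n\longrightarrow\frac{d^2-1}{2}.$$

By Theorem 3.5, one of the two inner flanks dies at $T_n$. The flow preserves reflection symmetry, so both do. Put $H=(\max q_0)^{1/3}$ and $H_0=q_0(0)^{1/3}$. Counting level crossings shows that the fraction of neurons dying at this single instant is at least

$$\frac{H-H_0}{2H-H_0}-o(1).$$

This is close to one half when $d$ is large.

### 5.2. The paired initialization

The experiments in [20, Section 5.1] approximate the identity map by pairs of nearby neurons with kinks of opposite signs. With the uniform reference density, each such pair inside $(0,1)$ creates a valley. By Theorem 3.6 this initialization has a finite life span, however close it is to the identity. In contrast, every regular initialization whose negative weights all precede its positive weights gives a global solution.

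### 5.3. Quadratic confinement

Add $\frac12\int x^2p\,dx$ to the energy. Since $f$ lies in the tangent space, the projected flow becomes $\partial_tf=-\partial_z\Pi-f$. The pressure is homogeneous of degree $-m$ in $f$. So the solutions are

$$f(t)=e^{-t}\,\tilde f\Big(\frac{e^{(m+1)t}-1}{m+1}\Big),$$

where $\tilde f$ solves (1). All our results carry over under this change of variables. For the Ornstein–Uhlenbeck equation with the data of Section 5.1, the life span tends to $\log d$.

## 6. Discussion

For pure diffusion with a uniform reference density, the neural mapping metric degenerates in finite time exactly when the numerical density loses a mode. For the heat equation this reflects an event in the true solution, and adding neurons does not remove it. The neurons on the vanishing flank may be discarded without affecting the error bound (13).

The results concern continuous time and exact integrals. Pruning is one continuation past a singularity, and we do not claim that the pseudoinverse iteration of [20] selects it. The life span does not depend on this choice.

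Several questions remain open. For the Gaussian reference density used in most experiments of [20], the signs of the weights no longer describe the modes. Biases might also escape to infinity, so that case needs a different argument. For the porous medium equation, an analogue of Theorem 4.3 would need an error estimate in place of Proposition 4.2 and intersection arguments for degenerate equations, such as those in [8]. Finally, Theorem 3.5 shows that a whole flank dies, but it does not decide which neighboring neurons die with it.
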